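# A SHORT PROOF OF UNBIASEDNESS FOR LIKELIHOOD RATIO DENSITY ESTIMATORS, WITH A CORRECTED BOUNDARY TERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Puchhammer and L'Ecuyer (2022) estimate the density of a simulation output by a change of variable followed by a likelihood ratio derivative, adding boundary terms when the transformed domain moves. We give a short proof of unbiasedness, based on the fundamental theorem of calculus along paths and Fubini's theorem. For a fixed domain, we obtain their theorem under their assumptions, at every point where the estimator is defined. For a moving domain, their theorem is false as printed, and we correct its boundary coefficient. With inputs in a box, the mean of the corrected estimator is a density of the output, provided the paths are differentiable, enter and leave only through the boundary, and carry a dominated flux with limits at the faces. It equals the derivative of the distribution function wherever the score exists and the boundary terms are continuous. An example shows that the domination condition cannot simply be dropped.

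## 1 INTRODUCTION

Let $X=h(Y)$ be the output of a simulation whose input vector $Y$ has a known density. An unbiased estimator of the density of $X$ with bounded variance has mean square error $O(n^{-1})$ after $n$ independent runs, against the usual $O(n^{-4/5})$ for a kernel estimator (Scott 2015). The obstacle to constructing one is that the indicator in $F(x)=\mathbb E\,\mathbb I[h(Y)\le x]$ jumps as $x$ varies.

Puchhammer and L'Ecuyer (2022), henceforth PL, remove $x$ from the indicator by a change of variable and then apply the likelihood ratio method (Glynn 1987; L'Ecuyer 1990). This is the push-out idea of Rubinstein (1992), and Laub et al. (2019) treated the case of sums. The result is the *likelihood ratio density estimator* (LRDE). Theorem 1 of PL asserts its unbiasedness when the transformed domain is fixed. Their Theorem 2 allows the domain to move, and is derived from the multidimensional Leibniz rule. Closely related formulas are proved by Peng et al. (2018, 2022) for the *generalized likelihood ratio* (GLR) method, and by Ren and Fu (2024). Those proofs first smooth the indicator.

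Our proof leaves the indicator alone, since it is constant along each path of the change of variable. We integrate along these paths, with a weight that vanishes near the boundary, so that no moving surface has to be differentiated. The boundary terms appear when the weight tends to 1.

We prove PL's Theorem 1 under its own assumptions, at every point where the estimator is defined. Their Theorem 2 cannot be proved as printed, and our version differs from it in three respects.

1. The boundary coefficient is corrected, because the printed one gives a biased estimator (Example 1).
2. We make PL's informal regularity at the boundary precise and add a domination condition on the flux, without which the corrected formula can also fail (Example 2). For globally smooth changes of variable, integrability of the boundary terms can replace this condition (Proposition 1).
3. The mean of the estimator is a version of the density. To identify it with $F'(x)$ at a given point, we require the score to exist and the boundary terms to be continuous there. Some proviso is needed, since $F'(x)$ may not exist.

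The ingredients are classical. Identity (8) below is a weak continuity equation derived along characteristics, as in Ambrosio et al. (2008, Section 8.1). Recovering a boundary flux from cutoffs is standard in the theory of normal traces (see Crippa et al. 2024). Our use of Fatou's lemma is in the manner of Pratt (1960). The correct boundary coefficient already appears in Peng et al. (2022) and Ren and Fu (2024). Our contribution is to assemble these ideas into a short proof for the LRDE, and to identify what must change in PL's statement.

Section 2 contains the proofs and the counterexamples. Section 3 compares the argument with earlier ones, Section 4 checks the assumptions for an activity network, and Section 5 concludes.

## 2 LIKELIHOOD RATIO DENSITY ESTIMATION

### 2.1 Setting

The vector $Y$ takes values in a measurable set $R\subseteq\mathbb R^d$, on which its density $f_Y$ is continuous. The output $X=h(Y)$ has a density and a distribution function $F$. For each $x$ in a finite interval $[a,b]$, we are given a bijection $\varphi(\cdot;x):\tilde R(x)\to R$ such that

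$$\mathbb I[h(\varphi(z;x))\le x]=\psi(z),\qquad z\in\tilde R(x), \tag{1}$$

where $\psi$ does not depend on $x$. In PL's notation, $\psi=\mathbb I[\tilde h\le1]$. Functions are assumed jointly measurable, and derivatives at $a$ and $b$ are one-sided. The *path* of $z$ is the map $x\mapsto\varphi(z;x)$, defined on $I(z)=\{x\in[a,b]:z\in\tilde R(x)\}$.

Let $J_\varphi$ be the Jacobian determinant with respect to $z$, and put

$$q(z,x)=f_Y(\varphi(z;x))\,|J_\varphi(z;x)|$$

for $z\in\tilde R(x)$, with $q=0$ elsewhere. The *score* and the basic estimator are

$$S(y,x)=\partial_x\ln q(z,x)\big|_{z=\varphi^{-1}(y;x)},\qquad \hat f_0(x)=\mathbb I[X\le x]\,S(Y,x).$$

We set $S=0$ where it is undefined. We say that *the score exists at $x$* if $S(Y,x)$ is defined with probability 1. The following is PL's Assumption 1.

**Assumption 1**

- **(A1)** Each $\varphi(\cdot;x)$ is continuously differentiable, with $J_\varphi\ne0$.
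- **(A2)** For $z$ outside a set $N$ that has probability zero under every $q(\cdot,x)$, the function $q(z,\cdot)$ is continuous on $I(z)$ and differentiable there except at countably many points. There is an integrable random variable $\Gamma$ with $|\hat f_0(x)|\le\Gamma$ for all $x\in[a,b]$.

For a fixed domain $\tilde R$, we have $I(z)=[a,b]$ for all $z\in\tilde R$. For a moving domain, (A2) must be read on $I(z)$, since in PL's own examples $q$ jumps to zero when a path leaves $R$. We ignore the points of $N$, which contribute nothing to integrals against $q$.

Besides Fubini's theorem and the usual convergence theorems, we use two facts. The first is the change-of-variable formula: for nonnegative or integrable $g(Y)$,

$$\int g(\varphi(z;x))\,q(z,x)\,dz=\mathbb E[g(Y)]. \tag{2}$$

The second is the fundamental theorem of calculus (FTC) in the following form (Cohn 2013, Section 6.3). If $u$ is continuous on $[s,t]$, differentiable outside a countable set, and $u'$ is integrable, then $u(t)-u(s)=\int_s^t u'$.

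### 2.2 The LRDE without boundary terms

Suppose that Assumption 1 holds. Put $m(x)=\mathbb E[\hat f_0(x)]$ and

$$k(z,x)=\psi(z)\,S(\varphi(z;x),x)\,q(z,x),$$

with $k=0$ off the domain. By (1) and (2),

$$\int\psi(z)q(z,x)\,dz=F(x),\qquad \int k(z,x)\,dz=m(x),\qquad \int|k(z,x)|\,dz\le\mathbb E\Gamma .$$

In particular, $k$ is integrable in $(z,x)$. At interior points of $I(z)$ where $\partial_xq$ exists, we have $k=\psi\,\partial_xq$. This includes the zeros of $q$, which are minima. Hence, for almost every $z$, the FTC gives

$$\psi(z)\,[q(z,t)-q(z,s)]=\int_s^t k(z,x)\,dx\qquad\text{whenever }[s,t]\subseteq I(z). \tag{3}$$

If the domain is fixed, we integrate (3) over $z$ and obtain

$$F(t)-F(s)=\int_s^t m(x)\,dx. \tag{4}$$

So $m$ is a density of $X$ on $[a,b]$.

It remains to differentiate (4) at a prescribed point. When $S(y,x)$ is continuous in $x$, dominated convergence shows that $m$ is continuous, and we are done. The next lemma dispenses with this continuity. It also applies to moving domains.

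**Lemma 1** *Suppose that Assumption 1 holds and that each $I(z)$ is open in $[a,b]$. If the score exists at $x$, then $(t-x)^{-1}\int_x^t m(u)\,du\to m(x)$ as $t\to x$.*

*Proof.* A bar denotes the average over $u$ between $x$ and $t$. Fix $M>0$ and let $K=(k+Mq)^+$. By (2), for every $u$,

$$\int K(z,u)\,dz=\mathbb E(\hat f_0(u)+M)^+\le m(u)+M+\mathbb E(\Gamma-M)^+ .$$

For almost every $z$ with $q(z,x)>0$, (3) shows that $\bar k(z)$ is a difference quotient tending to $k(z,x)$. Also $\bar q(z)\to q(z,x)$. Therefore

$$\liminf_{t\to x}\bar K(z)\ge k(z,x)+Mq(z,x).$$

This also holds when $q(z,x)=0$, since the right side is then zero. Fatou's lemma gives

$$m(x)+M\le\liminf_{t\to x}\bar m+M+\mathbb E(\Gamma-M)^+ .$$

Cancel $M$ and let $M\to\infty$ to get $m(x)\le\liminf\bar m$. The same argument for $-k$ gives $m(x)\ge\limsup\bar m$. □

Together, (4), Lemma 1 and the bound $\operatorname{Var}\hat f_0(x)\le\mathbb E\Gamma^2$ prove the first theorem.

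**Theorem 1** *Suppose that Assumption 1 holds and that $\tilde R(x)$ does not depend on $x$. At every $x\in[a,b]$ at which the score exists, $F$ is differentiable and $\mathbb E[\hat f_0(x)]=F'(x)$. If $\mathbb E\Gamma^2\le K_\gamma$, the variance is at most $K_\gamma$ on $[a,b]$, and the integrated variance is at most $(b-a)K_\gamma$.*

### 2.3 The LRDE with boundary terms

Now let $R=\prod_{j=1}^d(\alpha_j,\beta_j)$, with possibly infinite endpoints, and let $\tilde R(x)$ vary. Write $y_{-j}\in R_{-j}$ for $y$ without its $j$th coordinate. Write $y_{-j}^-$ and $y_{-j}^+$ for $y$ with that coordinate set to $\alpha_j$ and $\beta_j$. Define the *velocity* and the *flux* by

$$v(y,x)=\partial_x\varphi(z;x)\big|_{z=\varphi^{-1}(y;x)},\qquad \Phi(y,x)=\mathbb I[h(y)\le x]\,v(y,x)\,f_Y(y).$$

The *boundary terms* $\Phi_j^-(y_{-j},x)$ and $\Phi_j^+(y_{-j},x)$ are the values of $\Phi_j$ at $y_j=\alpha_j$ and $y_j=\beta_j$, in the sense of (A4) below. The estimator is

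$$\hat f(x)=\hat f_0(x)+B(Y,x),\qquad B(y,x)=\sum_{j=1}^d\frac{\Phi_j^-(y_{-j},x)-\Phi_j^+(y_{-j},x)}{f_{Y_{-j}}(y_{-j})}. \tag{5}$$

If the marginal density $f_{Y_{-j}}(y_{-j})$ is zero, then $f_Y$ vanishes on the corresponding line, and we take $\Phi_j^\pm=0$. Thus

$$\mathbb E[B(Y,x)]=\sum_{j=1}^d\int_{R_{-j}}(\Phi_j^--\Phi_j^+)\,dy_{-j}. \tag{6}$$

For $d=1$, the marginal density is 1 and the integral is omitted.

Formula (5) is PL's estimator, their (11)–(12), with $r_j=-v_j$. They print $r_j=(\partial_x\varphi^{-1})_j$ instead. For smooth $\varphi$, differentiating $\varphi(\varphi^{-1}(y;x);x)=y$ gives

$$-v=(D_z\varphi)\,\partial_x\varphi^{-1}, \tag{7}$$

so their coefficient lacks the matrix $D_z\varphi$. The two coefficients agree for translations.

**Assumption 2** Assumption 1 holds, $R$ is an open box, and for each $j$:

- **(A3)** The paths are differentiable, and they enter and leave $R$ only through its boundary. Precisely, $I(z)$ is open in $[a,b]$, and $\{x\in I(z):\varphi(z;x)\in C\}$ is closed for every compact $C\subset R$.
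- **(A4)** For almost every $(y_{-j},x)$, the flux $\Phi_j$ tends to $\Phi_j^-$ as $y_j\downarrow\alpha_j$ and to $\Phi_j^+$ as $y_j\uparrow\beta_j$.
- **(A5)** There is an integrable function $G_j$ on $R_{-j}$ such that $|\Phi_j(y,x)|\le G_j(y_{-j})$ for all $x$ and all $y_j$ outside a fixed compact subinterval of $(\alpha_j,\beta_j)$.

Condition (A3) is a precise form of PL's premise that the boundary moves smoothly. It is automatic if $\varphi(z;\cdot)$ is defined and differentiable on all of $[a,b]$ and $\tilde R(x)$ is the preimage of $R$. Condition (A4) is their requirement that the boundary terms be well defined, read as a limit because $h$ is given only on the open box. Condition (A5) is the added one, and is the boundary analogue of the bound by $\Gamma$.

The proof has three steps.

**Step 1: integrate along paths.** Let $w$ be a $C^1$ function with compact support in $R$, such that $\nabla w\cdot\Phi$ is integrable on $R\times[a,b]$. Put

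$$H(z,x)=\psi(z)\,w(\varphi(z;x))\,q(z,x),$$

with $H=0$ for $x\notin I(z)$. By (A3), $H(z,\cdot)$ vanishes outside a compact subset of the open set $I(z)$. By (A2), it is therefore continuous on all of $[a,b]$, and outside a countable set,

$$\partial_xH=w\,k+\psi\,q\,\nabla w\cdot v .$$

Here $w$, $\nabla w$ and $v$ are evaluated along the path. By (2), this derivative is integrable in $(z,x)$. Apply the FTC for almost every $z$, integrate over $z$, and use (2) again:

$$\mathbb E\big[w(Y)\,\mathbb I[s<X\le t]\big]=\int_s^t\Big(\mathbb E[w(Y)\hat f_0(x)]+\int_R\nabla w\cdot\Phi\,dy\Big)dx. \tag{8}$$

**Step 2: let the weight tend to 1.** Take $w_n(y)=\prod_jw_{n,j}(y_j)$. Each factor is $C^1$ with compact support in $(\alpha_j,\beta_j)$. It increases from 0 to 1, stays at 1 on an interval that exhausts $(\alpha_j,\beta_j)$ as $n\to\infty$, and decreases back to 0. Then $w_{n,j}'=\rho_{n,j}^--\rho_{n,j}^+$, where $\rho_{n,j}^-$ and $\rho_{n,j}^+$ are probability densities whose supports move to $\alpha_j$ and $\beta_j$. By (A5), Step 1 applies to $w_n$ for large $n$. Moreover,

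$$\int_R\partial_jw_n\,\Phi_j\,dy=\int_{R_{-j}}\prod_{i\ne j}w_{n,i}(y_i)\Big(\int\rho_{n,j}^-\Phi_j\,dy_j-\int\rho_{n,j}^+\Phi_j\,dy_j\Big)dy_{-j}. \tag{9}$$

By (A4), (A5) and dominated convergence,

$$\Phi_j\to\Phi_j^\mp\ \text{ in }L^1(R_{-j}\times[a,b])\quad\text{as }y_j\downarrow\alpha_j\text{ or }y_j\uparrow\beta_j,\text{ respectively}. \tag{10}$$

The two inner integrals in (9) are averages of $\Phi_j$ near these endpoints, so they have the same $L^1$ limits. The product in front of them lies in $[0,1]$ and tends to 1. The other two terms of (8) converge by domination by 1 and by $\Gamma$. In view of (6), the limit of (8) is

$$F(t)-F(s)=\int_s^t\big(m(x)+\mathbb E[B(Y,x)]\big)\,dx. \tag{11}$$

**Step 3: differentiate at a point.** Take $s=x$ in (11), divide by $t-x$, and let $t\to x$. Lemma 1 handles $m$. If $\Phi_j^\pm(y_{-j},\cdot)$ is continuous at $x$ for almost every $y_{-j}$, its averages converge to its value at $x$ and are bounded by $G_j$. Dominated convergence in (6) then handles the second term. For $t\downarrow x$, right-continuity suffices. This proves the main theorem.

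**Theorem 2** *Under Assumption 2, the mean of the estimator (5) is a density of $X$ on $[a,b]$:*

$$F(t)-F(s)=\int_s^t\mathbb E[\hat f(x)]\,dx,\qquad a\le s<t\le b.$$

*If the score exists at $x$, and every boundary term is continuous at $x$ for almost every $y_{-j}$, then $\mathbb E[\hat f(x)]=F'(x)$. If the boundary terms are only right-continuous at $x<b$, the same holds with the right derivative.*

In the usual situation, $h$ has limits at the faces, and $v_jf_Y$ has limits there that are continuous in $x$. The boundary terms are then

$$\Phi_j^\pm=\mathbb I[h(y_{-j}^\pm)\le x]\,(v_jf_Y)(y_{-j}^\pm,x).$$

They satisfy (A4), because the indicator can fail to converge only at $x=h(y_{-j}^\pm)$. They are also right-continuous everywhere. So, under Assumption 2, $\hat f(x)$ is unbiased for the right derivative of $F$ at *every* $x\in[a,b)$ at which the score exists, and hence for $F'(x)$ whenever that exists too. A two-sided derivative can fail to exist: take $X=Y$ uniform on $(0,1)$ and $\varphi(z;x)=z+x$, at $x=0$.

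**Example 1** (The printed coefficient is biased) Let $X=Y$ be uniform on $(1,2)$, let $[a,b]\subset(1,2)$, and take $\varphi(z;x)=xz$. Then $q=x$ on $\tilde R(x)$ and $S=1/x$, so $m(x)=(x-1)/x$. PL's assumptions hold. Their coefficient is $r_1=-y/x^2$, which gives $B=1/x^2$. At $x=3/2$, their estimator has mean $1/3+4/9=7/9$, whereas the density is 1. With $v=y/x$, formula (5) gives $B=1/x$, and the mean is 1. □

**Example 2** (Condition (A5) cannot be dropped) Let $Y$ be uniform on $(0,1)^2$, let $h(y)=|y|^2/2$, and let $[a,b]\subset(0,1/2)$. Take

$$\varphi^{-1}(y;x)=\big(|y|^2/2-x,\ \arctan(y_2/y_1)\big),\qquad \psi(z)=\mathbb I[z_1\le0].$$

The Jacobian is 1, so $S=0$, and $v=y/|y|^2$. All boundary terms vanish: $v_j\to0$ as $y_j\downarrow0$, and the indicator vanishes as $y_j\uparrow1$. Conditions (A1)–(A4) hold, as does PL's Assumption 2. Yet $\hat f=0$, while $F(x)=\pi x/2$. All the mass enters through the corner at the origin. □

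### 2.4 Smooth changes of variable

Theorem 2 is now proved. We add a variant for a second reading of PL's assumptions, in which $\varphi$ is smooth on the whole space and the boundary terms are evaluated by substitution. It requires neither (A4) nor (A5), and $h$ need only be measurable.

**Proposition 1** *Suppose that Assumption 1 holds, $R$ is an open box, and $f_Y$ is continuous on its closure $\bar R$. Suppose that $\varphi$ is $C^1$ on $\mathbb R^d\times[a,b]$, each $\varphi(\cdot;x)$ is a diffeomorphism of $\mathbb R^d$, and (1) holds whenever $\varphi(z;x)\in\bar R$. Define $\Phi_j^\pm$ by substitution at finite endpoints and as 0 at infinite ones, and suppose that they are integrable on $R_{-j}\times[a,b]$. Then (11) holds. Moreover, $\mathbb E[\hat f(x)]=F'(x)$ wherever the score exists and $\mathbb E[B(Y,\cdot)]$ is continuous.*

*Proof.* Condition (A3) holds. Replace $\psi$ by $\psi_L(z)=\psi(z)\mathbb I[|z|\le L]$ in Steps 1 and 2. Then $F(x)$ becomes $\int\psi_Lq\,dz$, and $\Phi_j$ becomes $\psi_L(\varphi^{-1}(y;x))\,v_jf_Y$. This flux is bounded and has bounded support. So infinite endpoints contribute nothing, and only (10) at a finite face needs checking.

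At points of the face where $v_j=0$, the flux tends to 0. At a point where $v_j\ne0$ and $a<x<b$, the map $(y,x)\mapsto(\varphi^{-1}(y;x),y_j)$ has Jacobian $\pm v_j/J_\varphi\ne0$, by (7). Consider the maps

$$T_c(y_{-j},x)=\varphi^{-1}(y;x)\big|_{y_j=c},$$

for $c$ at or near the endpoint. By the inverse function theorem, they are injective on a common bounded neighborhood $U$ of the point, with Jacobians bounded away from zero. Hence $\|g\circ T_c\|_{L^1(U)}\le C\|g\|_{L^1(\mathbb R^d)}$, uniformly in $c$.

The map $c\mapsto g\circ T_c\in L^1(U)$ is continuous when $g$ is continuous with compact support. By density, it is also continuous for $g=\psi_L$. Countably many such sets $U$ cover the points in question, so the boundedness of the flux and of its support gives (10).

Thus (11) holds for $\psi_L$, and we let $L\to\infty$ by dominated convergence. The last assertion follows from Lemma 1. □

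## 3 COMPARISON WITH EARLIER PROOFS

### 3.1 The GLR proofs

Peng et al. (2018, 2022) approximate $\psi$ by smooth functions, integrate by parts, and then remove the approximation. This requires a twice continuously differentiable change of variable. It also requires either a vanishing boundary flux or further conditions on the approximation, such as (D1) in PL's Section 3.

The proof of Theorem 2 never differentiates or approximates $\psi$. It approximates only the indicator of the box, which is a product of one-dimensional functions. It also uses the score exactly as defined, so no formula for the derivative of a determinant is needed.

### 3.2 The Leibniz proofs

PL quote the Leibniz rule for a moving domain and transform the resulting surface integral back to the box. The matrix in (7) is lost in that transformation. The standard form of the rule also assumes a smooth integrand, whereas theirs contains an indicator.

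Ren and Fu (2024) deal with both points. They smooth $\psi$, invoke the Leibniz rule of Flanders (1973), undo the change of variable through identities for Jacobians, and apply the divergence theorem. They then pass to the limit, assuming that the smoothed surface term converges uniformly in the parameter. Their framework covers more general performance functions, domains, and locally invertible maps, which we do not consider. Ren et al. (2025) develop the Leibniz approach further. We know that paper only through Fu (2026), and our comparison does not cover its proofs.

The Leibniz rule itself has a short proof from the Gauss–Green formula in space-time (Bothe and Köhne 2026), but that proof needs a Sobolev integrand, which excludes the indicator. In our argument, Steps 1 and 2 replace the Leibniz rule, the divergence theorem, the Jacobian identities and the smoothing of $\psi$. They involve no surface measure, and they treat bounded and unbounded boxes alike.

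## 4 EXAMPLE: A STOCHASTIC ACTIVITY NETWORK

We check that PL's network estimators remain valid. Let $h(y)$ be the length of the longest source-to-sink route in an acyclic network with $d$ links. The link lengths are independent, with Weibull density $p(u)=\kappa u^{\kappa-1}e^{-u^\kappa}$ on $(0,\infty)$. Assume $a>0$.

For $\varphi(z;x)=xz$, the domain is fixed and $S(y,x)=\kappa(d-\sum_jy_j^\kappa)/x$. Theorem 1 applies for every $\kappa>0$, with $\Gamma=\kappa(d+\sum_jY_j^\kappa)/a$.

Next, let $\mathcal C$ be a set of links that meets each route exactly once, and take $\varphi(z;x)=z+x\sum_{j\in\mathcal C}e_j$. For $\kappa\ge1$, formula (5) becomes

$$\hat f(x)=\mathbb I[X\le x]\sum_{j\in\mathcal C}\frac{p'(Y_j)}{p(Y_j)}+p(0)\sum_{j\in\mathcal C}\mathbb I[h(Y_{-j}^-)\le x],$$

as in PL. Since $p$ is bounded and unimodal, $\Gamma=\sum_{j\in\mathcal C}|p'(Y_j)|/p(Y_j)$ is integrable. Conditions (A3) and (A4) hold because the paths are straight lines, $h$ is continuous, and $p$ has limits at 0 and $\infty$. Condition (A5) holds with $G_j=(\sup p)\prod_{i\ne j}p(y_i)$. Finally, $h(Y_{-j}^-)$ has no atom in $(0,\infty)$. Theorem 2 therefore gives $\mathbb E[\hat f(x)]=F'(x)$ throughout $[a,b]$.

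The estimators in PL's Examples 1–3 are also unchanged by the correction. Each uses a fixed domain or a translation, or has boundary terms that vanish with either coefficient.

## 5 CONCLUSION

Unbiasedness of the LRDE comes from integrating one derivative along each path. For a fixed domain, this proves PL's theorem under their assumptions, wherever the estimator is defined. For a moving domain, a cutoff extends the same computation and produces the correct boundary coefficient, which is minus the velocity of the paths in the original coordinates. The resulting theorem needs control of the flux at the boundary, and its pointwise form uses continuity of the boundary terms. Example 2 shows that the existence of the boundary terms alone is not enough.

## REFERENCES

Ambrosio, L., N. Gigli, and G. Savaré. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed. Basel: Birkhäuser.

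Bothe, D., and M. Köhne. 2026. "Co-moving Volumes and the Reynolds Transport Theorem for Two-Phase Flows". arXiv:2603.03562.

Cohn, D. L. 2013. *Measure Theory*. 2nd ed. New York: Birkhäuser.

Crippa, G., L. De Rosa, M. Inversi, and M. Nesi. 2024. "Normal Traces and Applications to Continuity Equations on Bounded Domains". arXiv:2405.11486.

Flanders, H. 1973. "Differentiation Under the Integral Sign". *American Mathematical Monthly* 80(6):615–627.

Fu, M. C. 2026. "Augmenting Automatic Differentiation for a Single-Server Queue via the Leibniz Integral Rule". arXiv:2604.02900.

Glynn, P. W. 1987. "Likelihood Ratio Gradient Estimation: an Overview". In *Proceedings of the 1987 Winter Simulation Conference*, 366–375.

Laub, P. J., R. Salomone, and Z. I. Botev. 2019. "Monte Carlo Estimation of the Density of the Sum of Dependent Random Variables". *Mathematics and Computers in Simulation* 161:23–31.

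L'Ecuyer, P. 1990. "A Unified View of the IPA, SF, and LR Gradient Estimation Techniques". *Management Science* 36(11):1364–1383.

Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott. 2018. "A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters". *Operations Research* 66(2):487–499.

Peng, Y., M. C. Fu, J. Hu, P. L'Ecuyer, and B. Tuffin. 2022. "Generalized Likelihood Ratio Method for Stochastic Models with Uniform Random Numbers as Inputs". Manuscript hal-02652068.

Pratt, J. W. 1960. "On Interchanging Limits and Integrals". *Annals of Mathematical Statistics* 31(1):74–77.

Puchhammer, F., and P. L'Ecuyer. 2022. "Likelihood Ratio Density Estimation for Simulation Models". In *Proceedings of the 2022 Winter Simulation Conference*, 109–120.

Ren, X., and M. C. Fu. 2024. "Generalizing the Generalized Likelihood Ratio Method Through a Push-Out Leibniz Integration Approach". In *Proceedings of the 2024 Winter Simulation Conference*. Also arXiv:2504.19366.

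Ren, X., M. C. Fu, and P. L'Ecuyer. 2025. "Stochastic Gradient Estimation for Discontinuous Sample Performances: A Leibniz Integration Perspective". arXiv:2511.00006.

Rubinstein, R. Y. 1992. "Sensitivity Analysis of Discrete Event Systems by the 'Push Out' Method". *Annals of Operations Research* 39:229–250.

Scott, D. W. 2015. *Multivariate Density Estimation*. 2nd ed. New York: Wiley.
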